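# A short proof of the sample complexity bounds for OptLiNGAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oh, Han and Park showed that, under regularity conditions, their algorithm OptLiNGAM recovers a linear non-Gaussian acyclic model (LiNGAM) with $p$ nodes and indegree at most $d\le p/2$ from order $d\log(p/d)$ samples. We give a short proof based on a dimension count and one concentration inequality. It assumes sub-Gaussian standardized errors, a dependence margin, and a test threshold below that margin. It needs no bounds on covariance eigenvalues. We also prove the lower bound of order $d\log(p/d)$, on a family whose margin depends on $d$ but not on $p$. This dependence is unavoidable when the eigenvalues and the sub-Gaussian constant are bounded.

## Main Objectives and Outline

- Prove the consistency theorem for OptLiNGAM [1, Theorem 5] in its stated form, for the unmodified algorithm, under the tail and margin conditions of Section 4.3.
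- Prove the accompanying lower bound and optimality statement [1, Lemma 6 and Corollary 7], making the role of the margin explicit.

Sections 1 and 2 give the model and earlier work. Section 3 proves the identification criterion, and Section 4 presents the algorithm and its guarantees. The appendices contain the remaining proofs. No result of [1] or [2] is used.

## 1. Introduction

### Definitions

Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$, with parent sets $\mathrm{Pa}(j)$ and maximum indegree $d_{in}$. A set $R\subset V$ is *ancestral* if it contains the parents of all its members.

### Linear structural equation models

A LiNGAM on $G$ is a random vector satisfying
$$X_j=\sum_{k\in \mathrm{Pa}(j)}\beta_{k,j}X_k+\epsilon_j,\qquad j\in V.$$
The displayed coefficients are nonzero. The errors are independent, centered and non-Gaussian, with positive finite variances. We write $\Sigma=\mathrm{Cov}(X)$ and seek to recover $G$ from $n$ independent observations $X^{(1)},\dots,X^{(n)}$.

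### Linear forms and residuals

Let $\mathcal H$ be the space of linear combinations of $X_1,\dots,X_p$, with inner product $\langle U,Y\rangle=\mathbb E[UY]$ and norm $\|\cdot\|$. The $X_j$ form a basis, and the $\epsilon_j$ form an orthogonal basis. A form *involves* $\epsilon_i$ if its coefficient on $\epsilon_i$ is nonzero. Thus $X_j$ has coefficient one on $\epsilon_j$ and otherwise involves only errors of ancestors of $j$.

For $j\notin C$, let $e_{j,C}$ be $X_j$ minus its orthogonal projection on $\mathrm{span}(X_C)$. In particular, $e_{j,\emptyset}=X_j$.

The least-squares residual $\hat e_{j,C}\in\mathcal H$ is defined in the same way from the sample inner product
$$\langle U,Y\rangle_n=\frac1n\sum_{i=1}^n U^{(i)}Y^{(i)}.$$
Centered sample covariances are covered at the end of Appendix B.

## 2. Recent Works on LiNGAMs

**Identifiability and ordering.** Shimizu et al. [3] find source nodes by testing variables against regression residuals, using the Darmois–Skitovitch theorem. Wang and Drton [4] restrict the regressions to small sets, under parental faithfulness. Zhao et al. [5] avoid faithfulness by working upward from the sinks with distance covariance tests, under an incoherence condition.

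**Optimal rates.** Gao et al. [6] obtain the rate $d\log(p/d)$ for Gaussian models with equal error variances. The algorithm and the LiNGAM results reproved here are due to Oh, Han and Park [1].

The closest later work is by the same authors [2]. It treats cyclic models with a related algorithm, under eigenvalue bounds and two separation margins. Our Proposition 1 is the single-node case of their sparse-adjustment criterion, whose proof also relies on a rank argument. The family of graphs in our lower bound, including its $d^{-1/2}$ weights, also appears in [2].

**Techniques.** Our concentration inequality comes from Hoeffding's averaging over permutations [7]. Li et al. [8] apply that device to distance covariance after truncation. Distance covariance of estimated residuals is studied in [5] and [9]. The contribution here is the shorter argument assembled from these tools.

## 3. Properties of LiNGAMs

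### Exogeneity identification

Fix $R\subset V$, $j\notin R$ and $C\subset R$. OptLiNGAM tests $e_{j,C}$ against $p-1$ variables, which we call its *partners*:
$$Y_k=\begin{cases}X_k,&k\in R,\\ e_{k,C\cup\{j\}},&k\notin R\cup\{j\}.\end{cases}$$
In [1], the second kind is written $r_C(k,j)$ and is obtained by regressing $e_{k,C}$ on $e_{j,C}$. The two definitions agree by Gram–Schmidt, both in the population and in the sample.

**Proposition 1.** *If $R$ is ancestral, then $e_{j,C}$ is independent of each of its partners if and only if $\mathrm{Pa}(j)\subset C$.*

*Proof.* Put $U=e_{j,C}$. No $X_k$ with $k\in R$ involves $\epsilon_j$, so $U$ has coefficient one on $\epsilon_j$.

Suppose $\mathrm{Pa}(j)\subset C$. Then $X_j-\epsilon_j$ lies in $\mathrm{span}(X_C)$ and $\epsilon_j$ is orthogonal to that space, so $U=\epsilon_j$. Every partner is orthogonal to $U$; for $k\notin R$, this holds because $U\in\mathrm{span}(X_{C\cup\{j\}})$. Hence no partner involves $\epsilon_j$, and each is independent of $U$.

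Conversely, suppose each partner is independent of $U$. The span of $U$ and its partners contains $X_R$, hence $X_j$, hence all remaining $X_k$. The $p-1$ partners are therefore linearly independent.

By the Darmois–Skitovitch theorem, no partner involves an error that $U$ involves. If $U$ involves $s$ errors, this gives $p-1\le p-s$. So $s=1$ and $U=\epsilon_j$. It follows that $\sum_{k\in\mathrm{Pa}(j)}\beta_{k,j}X_k\in\mathrm{span}(X_C)$, which forces $\mathrm{Pa}(j)\subset C$. ∎

### Example

Take errors of unit variance and
$$X_1=\epsilon_1,\qquad X_2=X_1+\epsilon_2,\qquad X_3=X_2-X_1+\epsilon_3.$$
Faithfulness fails, since $X_3=\epsilon_2+\epsilon_3$ is independent of its parent $X_1$. Still, node 3 is not mistaken for a source. With $R=C=\emptyset$, its two partners are linearly independent, so they cannot both be multiples of $\epsilon_1$.

## 4. The Algorithm and Its Guarantees

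### 4.1 Dependency score

Let $(U_i,Y_i)$, $i\le4$, be independent copies of a pair of nonzero forms $(U,Y)$. Define
$$I_r(U,Y)=\mathbb E\,|U_1-U_2|\,|Y_a-Y_b|,\qquad T=\frac{I_1+I_2-2I_3}{I_2},$$
where $(a,b)=(1,2),(3,4),(1,3)$ for $r=1,2,3$, respectively.

The numerator of $T$ is the squared distance covariance. It is nonnegative and vanishes exactly when $U$ and $Y$ are independent [10]. The triangle inequality gives $I_1\le2I_3$, so $0\le T\le1$.

The sample version $\hat I_r$ averages $|U^{(i_1)}-U^{(i_2)}|\,|Y^{(i_a)}-Y^{(i_b)}|$ over all $n^4$ index quadruples, and $\hat T$ is the corresponding ratio. Neither $T$ nor $\hat T$ changes when an argument is rescaled.

The level-$\alpha$ test of [10] rejects independence when $n\hat T>\Phi^{-1}(1-\alpha/2)^2$. At the level $\alpha_n=2(1-\Phi(\sqrt{nt}))$ used in [1], it therefore rejects exactly when $\hat T>t$.

The score $\hat S_R(j,C)$ counts the rejections among the $p-1$ tests of $e_{j,C}$ against its partners. Each test is computed from least-squares residuals.

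### 4.2 OptLiNGAM algorithm

1. Set $R=\{j:\hat S_\emptyset(j,\emptyset)=0\}$, and declare these nodes to be sources.
2. While $R\ne V$, find the least $q\ge1$ for which some $j\notin R$ and $C\subset R$ with $|C|=q$ have $\hat S_R(j,C)=0$. Add all such $j$ to $R$, each with a corresponding $C$ as its parent set.

The algorithm is not given the indegree. A run that stalls or meets an undefined statistic counts as a failure.

**Proposition 2.** *Suppose that for all ancestral $R$, all $j\notin R$ and all $C\subset R$ with $|C|\le d_{in}$,*
$$\hat S_R(j,C)=0\iff \mathrm{Pa}(j)\subset C.\tag{1}$$
*Then OptLiNGAM returns $G$.*

*Proof.* Step 1 returns exactly the sources. Suppose that $R\ne V$ is ancestral and contains all sources. The first node outside $R$ in a topological order has all its parents in $R$.

Let $q^*$ be the least number of parents of a node $j\notin R$ with $\mathrm{Pa}(j)\subset R$. Then $1\le q^*\le d_{in}$. By (1), no score vanishes for $q<q^*$, and for $q=q^*$ the score vanishes exactly when $C=\mathrm{Pa}(j)$. So $R$ grows, remains ancestral, and its new members receive their true parents. Induction completes the proof. ∎

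### 4.3 Theoretical results

**Assumption 1 (tails).** There is $K\ge1$ such that, for all $j$ and all real $s$,
$$\mathbb E e^{s\epsilon_j}\le\exp\big(K^2s^2\,\mathrm{Var}(\epsilon_j)/2\big).$$

**Assumption 2 (margin).** There is $\tau\in(0,1]$ with the following property. Let $R$ be ancestral, $j\notin R$, and $C\subset R$ with $|C|\le d_{in}$. If $e_{j,C}$ is dependent on some partner, then $\max_kT(e_{j,C},Y_k)\ge\tau$.

The presentation of [1] from which I worked refers to "regularity conditions" and a constant $\tau_1$ without listing the conditions. I read $\tau_1$ as a lower bound on $T$ for dependent tested pairs. That implies Assumption 2, which asks for only one detectable partner. Up to absolute constants, Assumption 1 is the tail condition of [2]. The eigenvalue condition that accompanies it there is not needed for the next theorem.

**Theorem 3 (consistency).** *Consider a LiNGAM satisfying Assumptions 1 and 2, and an integer $d$ with $\max(1,d_{in})\le d\le p/2$. Fix $t\in(0,\tau)$ and put $\gamma=\min(t,\tau-t)$. For every $n$, OptLiNGAM at level $\alpha_n=2(1-\Phi(\sqrt{nt}))$ satisfies*
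$$P(\widehat G=G)\ \ge\ 1-3\,(p/d)^d\exp(-A_2n),\qquad A_2=\frac{\gamma^2}{2^{36}K^{12}}.$$

Taking $d=d_{in}$ and $t<\tau/2$ gives [1, Theorem 5] with $A_1=3$. The numerical constants are not optimized.

**Lemma 4 (lower bound).** *For each $d\ge1$ there is $\tau^*(d)>0$ with the following property. For every $p\ge2d$, there is a family of $p$-node LiNGAMs such that:*

- *each member has indegree exactly $d$, continuous errors, $K=1$, and covariance eigenvalues in $[1/4,4]$;*
- *in each member, every dependent tested pair has $T\ge\tau^*(d)$;*
- *if $1\le n\le\frac15d\log(p/d)$, every estimator fails with probability at least $1/2$ on some member.*

This gives the inequality of [1, Lemma 6] with $B_1=1/5$ and no subtracted term.

For the last result, fix $\delta\in(0,1/2)$, $K\ge1$, $\lambda\in[4,\infty]$ and $1\le d\le p/2$. Let $\mathcal F$ consist of the $p$-node LiNGAMs with $d_{in}\le d$ that satisfy Assumptions 1 and 2 and have covariance eigenvalues in $[1/\lambda,\lambda]$. Let $n^*$ be the least $n\ge1$ at which some estimator has error probability at most $\delta$ throughout $\mathcal F$.

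**Corollary 5 (optimality).** *OptLiNGAM with $t=\tau/2$ has error probability at most $\delta$ throughout $\mathcal F$ whenever*
$$n\ge2^{38}K^{12}\tau^{-2}\big(d\log(p/d)+\log(3/\delta)\big).$$
*In the other direction:*

1. *If $\tau\le\tau^*(d)$, then $n^*>\frac15d\log(p/d)$.*
2. *If $\lambda<\infty$, every member of $\mathcal F$ has $d_{in}\le(384K^4\lambda^2/\tau)^2$.*
3. *If $\lambda<\infty$, $\tau\le\tau^*(1)$, and some member has indegree $d$, then $n^*\asymp d\log(p/d)$, with constants depending only on $K,\lambda,\tau,\delta$.*

Part 2 explains why the margin in Lemma 4 must depend on $d$: with all regularity constants fixed, models of large indegree do not exist. The minimax statement for separated classes in [2] is likewise made for fixed structural bounds.

### 4.4 Comparison to existing proofs

| Step | Earlier arguments | This proof |
|---|---|---|
| Identification | A three-part proposition and a layer theorem [1]; block exogeneity followed by sparse adjustment [2] | One dimension count |
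| Regression error | Controlled through eigenvalue bounds [2] | One orthogonality identity |
| Normalization | Residuals standardized using eigenvalue bounds [2] | The test is the sign of $\hat I_1+(1-t)\hat I_2-2\hat I_3$ |
| Concentration | Truncation [8]; separate covariance and dependence scores [2] | One inequality, without truncation |

The comparison uses the presentation of [1] and the main text of [2]; I have not examined their appendices. The result of [2] also covers cyclic graphs, which are not treated here.

## 5. Discussion

**Summary.** Under the tail and margin conditions, consistency follows from two facts. A residual that is independent of $p-1$ linearly independent forms involves only one error. Each test takes place in a space of dimension at most $d+2$, where the sample and population inner products nearly agree.

**Future work.** We do not determine the sharp dependence of $n^*$ on $\tau$. That dependence matters when $d$ grows and the eigenvalues remain bounded.

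## References

1. S. Oh, S. Han and G. Park (2025). Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, PMLR 258, 748–756. Numbering follows the authors' slide presentation.
2. S. Oh, S. Han and G. Park (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.
3. S. Shimizu et al. (2011). DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR* 12, 1225–1248.
4. Y. S. Wang and M. Drton (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika* 107, 41–59.
5. R. Zhao, X. He and J. Wang (2022). Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *JMLR* 23(269), 1–34.
6. M. Gao, W. M. Tai and B. Aragam (2022). Optimal estimation of Gaussian DAG models. *AISTATS*, 8738–8757.
7. W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58, 13–30.
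8. R. Li, W. Zhong and L. Zhu (2012). Feature screening via distance correlation learning. *JASA* 107, 1129–1139.
9. J. Fan, Y. Feng and L. Xia (2015). A projection based conditional dependence measure with applications to high-dimensional undirected graphical models. arXiv:1501.01617.
10. G. J. Székely, M. L. Rizzo and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics* 35, 2769–2794.
11. G. Darmois (1953). Analyse générale des liaisons stochastiques. *Revue de l'Institut International de Statistique* 21, 2–8.
12. V. P. Skitovitch (1953). On a property of the normal distribution. *DAN SSSR* 89, 217–219.
13. R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
14. T. M. Cover and J. A. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.

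## Appendix A. Classical Results

**Darmois–Skitovitch theorem [11, 12].** Suppose that $\xi_1,\dots,\xi_m$ are independent, and that $\sum a_i\xi_i$ is independent of $\sum b_i\xi_i$. Then $\xi_i$ is Gaussian whenever $a_ib_i\ne0$.

**Nets [13, Lemmas 5.2 and 5.4].** The unit sphere of an $m$-dimensional Euclidean space contains a set $\mathcal N$ of at most $9^m$ points such that every symmetric bilinear form $Q$ satisfies
$$|Q(x,y)|\le2\|x\|\|y\|\max_{w\in\mathcal N}|Q(w,w)|.$$

**Fano's inequality [14].** Let $P_1,\dots,P_M$, $M\ge2$, satisfy $\mathrm{KL}(P_i\|P_0)\le\kappa$ for some distribution $P_0$. Any rule for identifying $i$ from a draw of $P_i$ has worst-case error probability at least $1-(\kappa+\log2)/\log M$.

## Appendix B. Proof of Theorem 3

**Lemma 6.** *Let $Z_1,\dots,Z_n$ be i.i.d., with $n\ge4$, and let $h=h(Z_1,\dots,Z_4)$ satisfy $\mathbb Ee^{|h|/\nu}\le2$ for some $\nu>0$. Let $h^*$ be the average of $h(Z_{i_1},\dots,Z_{i_4})$ over quadruples of distinct indices. For $0<u\le\nu$,*
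$$P(|h^*-\mathbb Eh|>u)\le2\exp\big(-nu^2/(32\nu^2)\big).$$

*Proof.* Rescale so that $\nu=1$. For $|s|\le1$, the exponential series gives $e^{sh}\le1+sh+s^2(e^{|h|}-1)$. Hence $\mathbb Ee^{s(h-\mathbb Eh)}\le e^{s^2}$.

Let $\ell=\lfloor n/4\rfloor\ge n/8$. Evaluating $h$ on $\ell$ disjoint blocks of four observations and adding gives a sum of $\ell$ independent copies of $h$. The average of this sum over all permutations of the sample is $\ell h^*$. Jensen's inequality therefore gives $\mathbb Ee^{s\ell(h^*-\mathbb Eh)}\le e^{\ell s^2}$. Apply Markov's inequality with $s=\pm u/2$. ∎

**Moments.** By independence, the inequality in Assumption 1 holds for every form in $\mathcal H$. Let $\|U\|=1$, put $\Delta=U_1-U_2$, and let $g$ be an independent standard normal variable. Then
$$\mathbb Ee^{\Delta^2/(8K^2)}=\mathbb Ee^{g\Delta/(2K)}\le\mathbb Ee^{g^2/4}=\sqrt2.\tag{2}$$
The same calculation bounds $\mathbb Ee^{U^2/(8K^2)}$ by $\sqrt2$. By $|xy|\le(x^2+y^2)/2$ and convexity, Lemma 6 thus applies with $\nu=8K^2$ to the kernels $U_1^2$ and $|U_1-U_2|\,|Y_a-Y_b|$, for unit forms $U,Y$.

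Inequality (2) also gives $\mathbb E\Delta^4\le64K^4$. By Hölder's inequality, $8=(\mathbb E\Delta^2)^3\le(\mathbb E|\Delta|)^2\,\mathbb E\Delta^4$. Hence, for unit forms,
$$I_2(U,Y)\ge\frac1{8K^4}.\tag{3}$$

**Lemma 7 (one test).** *Suppose Assumption 1 holds. Let $U,Y$ be residuals from regressions that use $m$ of the variables in total, and let $\hat U,\hat Y$ be their least-squares versions. Suppose $t\in(0,1)$ and $|T(U,Y)-t|\ge\gamma>0$. Then $\hat T(\hat U,\hat Y)-t$ is defined and has the sign of $T(U,Y)-t$, except with probability at most*
$$3\cdot9^m\exp\big(-n\gamma^2/(2^{33}K^{12})\big).$$

*Proof.* Divide $U,\hat U$ by $\|U\|$ and $Y,\hat Y$ by $\|Y\|$, so that $U$ and $Y$ are unit forms. Put $\eta=\gamma/(2^{10}K^4)$. We may assume $n\ge36/\eta$, since otherwise the stated bound exceeds one.

*The good event.* Let $L\subset\mathcal H$ be the span of the $m$ variables, and let $\mathcal N$ be the net of its unit sphere from Appendix A. Write $I_r^*$ for the version of $\hat I_r(U,Y)$ that averages only over distinct indices.

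Apply Lemma 6 with $u=\eta/2$ to the kernels $W_1^2$, $W\in\mathcal N$, and to the three kernels defining $I_r(U,Y)$. The total failure probability is at most $2(9^m+3)\exp(-n\eta^2/(2^{13}K^4))$, which is within the stated bound. Outside this failure event,
$$|\langle W,W'\rangle_n-\langle W,W'\rangle|\le\eta\|W\|\|W'\|\quad(W,W'\in L),\qquad |I_r^*-I_r(U,Y)|\le\eta.\tag{4}$$
In particular, $\frac12\|W\|^2\le\|W\|_n^2\le\frac32\|W\|^2$ on $L$, so the regressions are defined. The rest of the proof is deterministic.

*Regression error.* The difference $W=U-\hat U$ lies in the span of the regressors. Hence $\langle W,U\rangle=0$ and $\langle W,\hat U\rangle_n=0$. By (4),
$$\|W\|_n^2=\langle W,U\rangle_n\le\eta\|W\|\le\sqrt2\,\eta\|W\|_n.$$
Thus $\|U-\hat U\|_n\le\sqrt2\,\eta$. Least squares also gives $\|\hat U\|_n\le\|U\|_n\le\sqrt{3/2}$. The same bounds hold for $Y$.

*Error in $I_r$.* Average over all quadruples, over those with distinct indices, or over those with a repeated index. In each case, each of the four indices is uniform on $\{1,\dots,n\}$. So Cauchy–Schwarz gives
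$$\operatorname{average}\,|W^{(i_1)}-W^{(i_2)}|\,|W'^{(i_a)}-W'^{(i_b)}|\le4\|W\|_n\|W'\|_n.\tag{5}$$
Since $\hat I_r$ is a seminorm in each argument,
$$|\hat I_r(\hat U,\hat Y)-\hat I_r(U,Y)|\le\hat I_r(U-\hat U,\hat Y)+\hat I_r(U,Y-\hat Y)\le8\sqrt3\,\eta\le14\eta.$$
At most a fraction $6/n$ of all quadruples have a repeated index. By (5), the averages for $(U,Y)$ over repeated and over distinct quadruples both lie in $[0,6]$. Hence $|\hat I_r(U,Y)-I_r^*|\le36/n\le\eta$. Together with (4), these bounds give
$$|\hat I_r(\hat U,\hat Y)-I_r(U,Y)|\le16\eta,\qquad r=1,2,3.$$

*The decision.* By (3), $\hat I_2(\hat U,\hat Y)>0$, and the quantity
$$(T-t)I_2=I_1+(1-t)I_2-2I_3$$
has absolute value at least $\gamma/(8K^4)=128\eta$. Its sample version differs from it by at most $64\eta$, so the two have the same sign. ∎

**Proof of Theorem 3.** Consider all pairs $(e_{j,C},X_k)$ and $(e_{j,C},e_{k,C\cup\{j\}})$ with $|C|\le d$. This list is deterministic and does not depend on $R$. It has at most $2p^2(ep/d)^d$ members, each using at most $d+2$ variables.

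Suppose that the conclusion of Lemma 7 holds for every listed pair with $|T-t|\ge\gamma$. Take $R,j,C$ as in Proposition 2.

- If $\mathrm{Pa}(j)\subset C$, Proposition 1 gives $T=0$ for every partner, so no test rejects.
- Otherwise, Proposition 1 and Assumption 2 give a partner with $T\ge\tau$, and its test rejects.

Thus (1) holds, and $\widehat G=G$.

Put $N=(p/d)^d$. Since $p/d\ge2$, we have $N\ge2^d$ and $N\ge(p/d)2^{d-1}\ge p$. Using $9e<2^5$, the union bound gives
$$P(\widehat G\ne G)\le486\,p^2(9e)^dNe^{-8A_2n}\le\big(3Ne^{-A_2n}\big)^8.$$
A probability is at most its own eighth root, so $P(\widehat G\ne G)\le3Ne^{-A_2n}$. ∎

**Centered covariances.** If the regressions use centered data, take $\langle\cdot,\cdot\rangle_n$ to be the unbiased sample covariance, and replace the kernel $W_1^2$ by $(W_1-W_2)^2/2$. Lemma 6 applies by (2). Inequality (5) remains true because its left side is unchanged by shifts. The rest of the proof is identical.

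## Appendix C. Proof of Lemma 4

Let each error have the law of $(g+\xi)/\sqrt2$, where $g$ is standard normal and $\xi$ is an independent uniform sign. This law is continuous and has variance one. Its moment generating function is $e^{s^2/4}\cosh(s/\sqrt2)\le e^{s^2/2}$, so it is non-Gaussian and $K=1$.

For each $d$-element set $S\subset\{1,\dots,p-1\}$, let $F_S$ be the model
$$X_k=\epsilon_k\quad(k<p),\qquad X_p=d^{-1/2}\sum_{k\in S}\epsilon_k+\epsilon_p.$$

*Regularity.* The coefficient matrix $B$ has operator norm one and satisfies $B^2=0$. So $\Sigma=(I+B)(I+B)^\top$ and $\Sigma^{-1}=(I-B)^\top(I-B)$ both have norm at most $4$.

Nodes outside $S\cup\{p\}$ are isolated. Their residuals are their own errors, and using them as regressors changes no other residual. Every dependent tested pair is therefore a pair of residuals within the star on $S\cup\{p\}$. There are finitely many such pairs, and their laws depend only on $d$. Let $\tau^*(d)>0$ be the least value of $T$ among them.

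*Information.* Adding the same independent noise to two distributions cannot increase their divergence. Hence, for real $\mu$,
$$\mathrm{KL}(\epsilon_p+\mu\,\|\,\epsilon_p)\le\mathrm{KL}\big(N(\mu,\tfrac12)\,\|\,N(0,\tfrac12)\big)=\mu^2.$$
Let $F_0$ be the model with no edges. Conditioning on the first $p-1$ coordinates gives
$$\mathrm{KL}(F_S\|F_0)\le\mathbb E\Big(d^{-1/2}\sum_{k\in S}\epsilon_k\Big)^2=1.$$
For $n$ observations, the divergence is at most $n$.

*Counting.* The number of models is
$$M=\binom{p-1}{d}=\Big(1-\frac dp\Big)\binom pd\ge\frac12(p/d)^d.$$
If $1\le n\le\frac15d\log(p/d)$, then $\log M\ge5n-\log2\ge4n$. Fano's inequality gives error probability at least $1-(n+\log2)/(4n)\ge1/2$. ∎

## Appendix D. Proof of Corollary 5

The upper bound is Theorem 3 with $\gamma=\tau/2$, and part 1 is Lemma 4.

*Part 2.* Put $\rho=\lambda^2/\sqrt{d_{in}}$. We must show that $\tau\le384K^4\rho$, so we may assume $\rho\le1/2$.

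Choose a node $j$ with $d_{in}$ parents. Since $\lambda\ge\mathrm{Var}(X_j)\ge\lambda^{-1}\sum_k\beta_{k,j}^2$, some parent $i$ has $\beta_{i,j}^2\le\lambda^2/d_{in}$. Let $R$ be the set of ancestors of $j$, and put $C=\mathrm{Pa}(j)\setminus\{i\}$. Then
$$e_{j,C}=\epsilon_j+\beta_{i,j}e_{i,C}.$$
All residual variances lie in $[1/\lambda,\lambda]$. Hence the unit form $U=e_{j,C}/\|e_{j,C}\|$ is within $\rho$ of its $\epsilon_j$-component $U'$, and $\|U'\|\ge1/2$.

A partner $Y$, scaled to unit norm, is orthogonal either to $U'$ or to $U$. In both cases $|\langle Y,U'\rangle|\le\rho$. Deleting its $\epsilon_j$-component therefore gives a form $Y'$, independent of $U'$, with $\|Y-Y'\|\le2\rho$.

The population version of (5) gives $|I_r(U,Y)-I_r(U',Y')|\le4\rho+8\rho$. Since $I_1+I_2-2I_3$ vanishes at $(U',Y')$, it is at most $48\rho$ at $(U,Y)$. By (3), every partner has $T\le384K^4\rho$. Proposition 1 and Assumption 2 now give $\tau\le384K^4\rho$.

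*Part 3.* Part 2 gives $d\le d_0:=(384K^4\lambda^2/\tau)^2$. The family of Lemma 4 with indegree one lies in $\mathcal F$, so
$$n^*>\tfrac15\log p\ge\frac{d\log(p/d)}{5d_0}.$$
The upper bound has the same order because $d\log(p/d)\ge\log2$. ∎
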